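# Polynomial-time decompression loses a factor of at most four, and four is optimal if maximally hard one-way functions exist

Claude

*Autonomous unpublished manuscript*

## Abstract

Nandakumar, Akhil S and Tiwari proved that the lower polynomial-time decompression ratio of a sequence equals its lower polynomial-time Kolmogorov complexity rate. They asked whether the upper quantities, $\rho^+_{\rm poly}$ and $\mathcal K^{\rm str}_{\rm poly}$, also agree. We study this question with oracle use measured by the length of the oracle prefix that is read.

Every sequence satisfies $\mathcal K^{\rm str}_{\rm poly}\le\rho^+_{\rm poly}\le\min\{1,4\mathcal K^{\rm str}_{\rm poly}\}$. We show that the two quantities can differ if exponentially hard one-way functions exist. If some one-way function needs time $2^{(1-o(1))m}$ to invert on $m$-bit inputs, then *every* pair of values allowed by these inequalities occurs. In particular, some sequence then has complexity rate $1/4$ and decompression ratio $1$. This holds unconditionally relative to a random oracle. In the unrelativized setting, the two quantities agree if NP is easy on average.

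The lower bounds rest on an unconditional theorem. If a sequence is computed in time $2^{o(n)}$ with upper oracle use rate below $\rho<1$, then it can be predicted with non-vanishing average advantage in randomized time $2^{(\rho/4+\varepsilon)n}$, for every $\varepsilon>0$.

## 1 Introduction

An infinite sequence can be compressed in two ways. We may give each prefix a short program of its own, or we may give one stream from which all prefixes are decoded. Without resource bounds, the two methods have the same rates. Building on the theorem of Kučera [12] and Gács [6], Doty [4] showed that the best lower and upper rates of oracle use are the lower and upper Kolmogorov complexity rates, even if the stream must be Martin-Löf random. Barmpalias and Lewis-Pye [1] reduced the overhead to a logarithmic term. Doty also characterized both rates for polynomial space.

Nandakumar, Akhil S and Tiwari [17] settled the lower rate for polynomial time: $\rho^-_{\rm poly}(X)=\mathcal K_{\rm poly}(X)$. They also gave a Kučera–Gács theorem for polynomial-time randoms, with slightly superpolynomial decoding time, whose oracle use satisfies $\liminf u_n/n\le\mathcal K_{\rm poly}(X)$. Their stream only has to be efficient at very sparse lengths, where all earlier descriptions have negligible size. Their second open problem concerns the upper rate, for which the stream must be efficient at every length.

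The closest earlier separation is due to Nandakumar, Pulari, Akhil S and Sarma [16]. Assuming one-way functions, they show that polynomial-time strong dimension can exceed $\mathcal K^{\rm str}_{\rm poly}$ by nearly $1$. Their method applies a pseudorandom generator to a slowly read seed, so it produces sequences that are easy to decompress. Mazor, Morgan and Pass [15] likewise separate compression from polynomial-time prediction. One-way functions are also known to refute time-bounded symmetry of information [14]. This obstructs describing each block from the preceding ones. A general stream, however, may carry information about blocks far in the future, and our lower bound has to cover such streams.

### 1.1 Our contributions

Oracle use here is the length of the prefix read, as in the Kučera–Gács theorems of [17]. Remark 1 settles the question for two other ways of counting queries.

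- **A factor of four suffices.** We have $\rho^+_{\rm poly}(X)\le\min\{1,4\mathcal K^{\rm str}_{\rm poly}(X)\}$ for all $X$. In slightly superpolynomial time, the same rate is achieved from a polynomial-time random (Theorem 1, Corollary 1). If $\mathrm{DistNP}\subseteq\mathrm{AvgP}$, the factor is $1$ (Theorem 2). So an unconditional separation would prove $\mathrm P\ne\mathrm{NP}$.

- **Prediction in fourth-root time.** Exhaustive search over $\rho n$ oracle bits takes time $2^{\rho n}$. For $\rho<1$ and subexponential-time reductions, we show that roughly the fourth root of this time suffices to predict the output with some advantage (Theorem 3). This needs no hardness assumption.

- **Separation from exponential hardness.** If exponentially hard one-way functions exist, then $\rho^+_{\rm poly}\ne\mathcal K^{\rm str}_{\rm poly}$. The lower bound holds for all oracles and all reductions running in time $2^{o(n)}$ (Theorem 5). Under this assumption, $\liminf$ cannot be replaced by $\limsup$ in [17, Theorem 7].

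- **The exact range.** If maximally hard one-way functions exist, the pairs $(\mathcal K^{\rm str}_{\rm poly}(X),\rho^+_{\rm poly}(X))$ fill exactly the triangle with vertices $(0,0)$, $(1/4,1)$ and $(1,1)$ (Theorem 6). Relative to a random oracle, this holds with probability one (Corollary 2).

## 2 Preliminaries

### 2.1 Notation

Let $\Sigma=\{0,1\}$. We write $X[i]$ for bit $i$ of $X$, starting from $0$, and $X\upharpoonright n$ for its prefix of length $n$. Logarithms are binary. $U_d$ is a uniform $d$-bit string. Distance between distributions is total variation distance. A random variable has *min-entropy at least $b$* if no value has probability above $2^{-b}$.

Fix an efficient universal prefix-free machine. $K(x)$ is the length of a shortest program for $x$, and $K^t(x)$ is the same for programs that halt within $t(|x|)$ steps. The constructive dimension and the strong polynomial-time complexity rate [10] are
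$$\dim(X)=\liminf_n\frac{K(X\upharpoonright n)}n,\qquad 
\mathcal K^{\rm str}_{\rm poly}(X)=\inf_{t\in{\rm poly}}\limsup_n\frac{K^t(X\upharpoonright n)}n .$$

A machine $M$ *reduces $X$ to $Y$ in time $t$* if $M^Y(1^n)$ outputs $X\upharpoonright n$ within $t(n)$ steps for every $n$. Its *use* $u_n$ is the least number such that this computation queries only positions below $u_n$. Its *upper use rate* is $\limsup_n u_n/n$. The ratio $\rho^+_{\rm poly}(X)$ is the infimum of the upper use rate over all $Y$ and all polynomial-time reductions of $X$ to $Y$.

### 2.2 Hardness and unpredictability

The algorithms in the next two definitions are uniform and randomized, and have random-access memory.

**Definition 1.** Let $0<\delta\le1$. A polynomial-time function $f$ is *$\delta$-hard* if, for every $\delta'<\delta$, every algorithm running in time $O(2^{\delta' m})$ finds an $m$-bit preimage of $f(U_m)$, given this value and $1^m$, with probability at most $m^{-\omega(1)}$.

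We call $f$ *exponentially hard* if it is $\delta$-hard for some $\delta>0$, and *maximally hard* if it is $1$-hard. Ren and Santhanam [20] study hardness of this order in connection with time-bounded Kolmogorov complexity.

**Definition 2.** A sequence $X$ is *$\gamma$-unpredictable* if, for every $\gamma'<\gamma$ and every algorithm $A$ that outputs a bit in time $O(2^{\gamma' n})$ on inputs of length $n$,
$$\limsup_n\frac1n\sum_{i<n}\Pr\big[A(X\upharpoonright i)=X[i]\big]\le\frac12 .$$

Applying the definition also to the complement of $A$ shows that these averages converge to $1/2$.

## 3 Upper bounds on the decompression ratio

### 3.1 Doubling

The general upper bound uses the doubling strategy, which is standard in online algorithms [3].

**Theorem 1.** For every $X$,
$$\mathcal K^{\rm str}_{\rm poly}(X)\le\rho^+_{\rm poly}(X)\le\min\{1,4\mathcal K^{\rm str}_{\rm poly}(X)\}.$$

*Proof.* A reduction, the number $n$ and the first $u_n$ oracle bits describe $X\upharpoonright n$ in $u_n+O(\log n)$ bits. This gives the first inequality. The identity reduction gives $\rho^+_{\rm poly}(X)\le1$.

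Let $s>\mathcal K^{\rm str}_{\rm poly}(X)$. Choose programs $\pi_i$ of length at most $s2^i+O(1)$ that print $X\upharpoonright2^i$ within a common polynomial time bound. Let $Y$ list these programs, each preceded by a self-delimiting code for its length. If $2^{i-1}<n\le2^i$, the reduction reads $Y$ up to the end of $\pi_i$ and runs $\pi_i$. Its use is at most $s2^{i+1}+O(i^2)\le4sn+o(n)$. ∎

By [17, Theorem 2], for every time-constructible $t(n)=n^{\omega(1)}$, every sequence reduces to a polynomial-time random in time $O(t(n))$ with use $n+o(n)$. We can apply this to the stream just built.

**Corollary 1.** Let $t(n)=n^{\omega(1)}$ be nondecreasing and time-constructible. Every $X$ reduces to a polynomial-time random in time $O(n\,t(n))$, with upper use rate at most $\min\{1,4\mathcal K^{\rm str}_{\rm poly}(X)\}$.

*Proof.* Put $s=\mathcal K^{\rm str}_{\rm poly}(X)$. If $4s\ge1$, apply the quoted theorem to $X$. Otherwise, for large $i$, let $\pi_i$ be a shortest program printing $X\upharpoonright2^i$ within $t(2^{i-1})$ steps. Then $|\pi_i|\le(s+o(1))2^i$. The resulting stream $Y$ yields $X\upharpoonright n$ in time $O(t(n))$ with use at most $(4s+o(1))n\le n$. Now apply the quoted theorem to $Y$. Each bit of $Y$ that is needed costs $O(t(n))$ steps, and the use grows by $o(n)$. ∎

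**Remark 1.** In [4, 17], the decompression ratio is introduced by counting queries, and the rightmost query is offered as an alternative for which their results also hold. For the upper polynomial-time ratio the choice matters.

Suppose that we count only the queries made on the single input $1^n$. Then the ratio equals $\mathcal K^{\rm str}_{\rm poly}(X)$. Indeed, the answers to the queries form a description of $X\upharpoonright n$. Conversely, an oracle can store a separate program for each $X\upharpoonright n$, starting at position $n^3$. This convention does not require different prefixes to share any information.

If we count all distinct positions queried on the inputs $1^1,\dots,1^n$, we recover our $\rho^+_{\rm poly}(X)$. To see this, rearrange the oracle bits in the order in which they are first queried.

### 3.2 Equality when NP is easy on average

Write $K^{[\tau]}$ for complexity with a time limit of $\tau$ steps. We use the following form of symmetry of information. Longpré and Watanabe [14] had earlier obtained symmetry of information from the stronger hypothesis $\mathrm P=\mathrm{NP}$.

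**Lemma 1** (Hirahara [9], Goldberg and Kabanets [7]). If $\mathrm{DistNP}\subseteq\mathrm{AvgP}$, there is a polynomial $p$ such that, for all $x,y$ and all $\tau\ge|xy|+2$,
$$K^{[p(\tau)]}(x)+K^{[p(\tau)]}(y\mid x)\le K^{[\tau]}(xy)+O(\log\tau).$$

Each application increases the time bound, so we apply the lemma only a constant number of times.

**Theorem 2.** If $\mathrm{DistNP}\subseteq\mathrm{AvgP}$, then $\rho^+_{\rm poly}(X)=\mathcal K^{\rm str}_{\rm poly}(X)$ for all $X$.

*Proof.* Fix $s>\mathcal K^{\rm str}_{\rm poly}(X)$, a rational $\varepsilon>0$, and $l$ with $(1+\varepsilon)^{-l}\le\varepsilon$. Put $n_j=\lceil(1+\varepsilon)^j\rceil$ and write $X\upharpoonright n_j=(X\upharpoonright n_{j-1})y_j$. Applying Lemma 1 $l$ times gives a polynomial $q$ such that, for large $j$,
$$\sum_{j-l<i\le j}K^{[q(n_j)]}(y_i\mid X\upharpoonright n_{i-1})\le sn_j+O(\log n_j).$$

We may take $q$ increasing and large enough to allow literal printing. Let $\pi_i$ be a shortest program that prints $y_i$ from $X\upharpoonright n_{i-1}$ within $q(n_{i+l})$ steps. This time is polynomial in $n_i$, and $|\pi_i|\le|y_i|+O(\log n_i)$. List these programs in a stream as before. For $n_{j-1}<n\le n_j$, the use is at most
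$$sn_j+n_{j-l}+O(\log^2n)\le(s+\varepsilon)(1+\varepsilon)n+o(n).$$
Let $\varepsilon\to0$ and $s\to\mathcal K^{\rm str}_{\rm poly}(X)$. ∎

## 4 From decompression to prediction

Suppose that $X$ is decoded with use about $\rho n$. The oracle prefixes consistent with $X$ form a tree. Imagine that it has $2^{\nu n}$ nodes at the level corresponding to $X\upharpoonright n$.

We can list the tree up to level $\theta n$ in time about $2^{\nu\theta n}$. From that list, random guessing reaches level $n$ after about $2^{(\rho-\nu)(1-\theta)n}$ trials. For $\theta=1-\nu/\rho$, both exponents are $\nu(1-\nu/\rho)n$, which is at most $\rho n/4$. A random consistent node then supplies a prediction, as in the extrapolation method of Impagliazzo and Levin [11].

The actual tree may grow irregularly. We therefore work just below the levels where its growth rate approaches its limit superior.

**Theorem 3.** Let $\rho<1$ be rational. Suppose that $X$ reduces to some oracle in time $2^{o(n)}$ with upper use rate less than $\rho$. If $X$ is $\gamma$-unpredictable, then
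$$\gamma\le\max_{0\le\nu\le\rho-\dim(X)}\nu\Big(1-\frac\nu\rho\Big)\le\frac\rho4 .$$

*Proof.* Let $M$ and $Y$ be the reduction and the oracle. They show that $\dim(X)\le\rho$, so the maximum exists. Call it $\beta$, and suppose that $\gamma>\beta$. Fix a rational $0<\varepsilon<1/2$ with $\beta+5\varepsilon<\gamma$.

**The tree.** Choose an integer $b$ such that, for every $n$, the computation $M^Y(1^n)$ takes at most $b2^{\lceil\varepsilon n\rceil}$ steps and has use at most $u(n)=\lceil\rho n\rceil+b$.

For $w\in\Sigma^n$, let $T(w)$ consist of those $y\in\Sigma^{u(n)}$ with the following property: for every $i\le n$, the computation $M^y(1^i)$ outputs $w\upharpoonright i$ within $b2^{\lceil\varepsilon i\rceil}$ steps and with use at most $u(i)$. Membership can be tested in time $2^{\varepsilon n}{\rm poly}(n)$. Put
$$T_n=T(X\upharpoonright n),\qquad \mu_n=2^{-u(n)}|T_n|,\qquad \nu=\limsup_n\frac{\log|T_n|}n .$$

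The set $T_n$ contains $Y\upharpoonright u(n)$, so $\nu\ge0$. Every member of $T_{n+1}$ extends a member of $T_n$, so $\mu_n$ is nonincreasing. The sets $T(w)$ for $w\in\Sigma^n$ are disjoint and computable. Hence Shannon–Fano coding gives $K(X\upharpoonright n)\le-\log\mu_n+O(\log n)$, and so $\nu\le\rho-\dim(X)$. With $\theta=1-\nu/\rho$, we obtain
$$(\rho-\nu)(1-\theta)=\nu\theta\le\beta. \tag{1}$$

**The predictor.** Fix rationals $\theta'\in[0,1]$ and $\alpha$ with $|\theta'-\theta|\le\varepsilon$ and $\beta+3\varepsilon<\alpha<\beta+4\varepsilon$.

> **Algorithm 1: predicting the bit after $w\in\Sigma^i$**
>
> 1. Set $a=\lfloor\theta'i\rfloor$ and $B=2^{\lceil\alpha i\rceil}$.
> 2. List $T(w\upharpoonright0),\dots,T(w\upharpoonright a)$, obtaining each set by testing the extensions of the preceding one. If a set is empty or has more than $B$ members, output $0$ and halt.
> 3. Repeat $B$ times. Choose a uniform member of $T(w\upharpoonright a)$ and extend it by random bits to a string $y$ of length $u(i+1)$. If $y\upharpoonright u(i)\in T(w)$, halt, with output $1$ if $y\in T(w1)$ and output $0$ otherwise.
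> 4. Output $0$.

To choose a uniform member of a list, draw an index below the next power of two and count an overflow as a failed trial. This loses at most half of the success probability.

Since $u(n+1)-u(n)\le1$, step 2 tests at most $2B$ strings for each new set. The running time is therefore $2^{(\alpha+\varepsilon)i}{\rm poly}(i)=O(2^{(\beta+5\varepsilon)i})$.

**Analysis.** Let $n$ tend to infinity through values with $\log|T_n|=\nu n+o(n)$. By the definition of $\nu$, we have $\log|T_l|\le\nu l+o(n)$ uniformly for $l\le n$. Therefore
$$\log(\mu_l/\mu_n)\le(\rho-\nu)(n-l)+o(n)\qquad(l\le n). \tag{2}$$

Put $n_0=\lceil(1-\varepsilon)n\rceil$, and run the algorithm on $X\upharpoonright i$ for $n_0\le i<n$. All the estimates below are uniform in this range of $i$.

The sets in step 2 are nonempty and have at most $2^{(\beta+\varepsilon)i+o(i)}$ members. So this step is completed when $n$ is large.

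A trial in step 3 succeeds with probability at least $\mu_i/(2\mu_a)\ge\mu_n/(2\mu_a)$. Since $n-a\le(1-\theta+3\varepsilon)i+1$, equations (1) and (2) bound this probability below by $2^{-(\beta+3\varepsilon)i-o(i)}$. Hence some trial succeeds with probability $1-o(1)$.

Given success, $y$ is uniform among the extensions of members of $T_i$. It lies in $T_{i+1}$ with probability $\mu_{i+1}/\mu_i$, and in that case the output is $X[i]$. The inequality of arithmetic and geometric means, together with (2), gives
$$\frac1{n-n_0}\sum_{n_0\le i<n}\frac{\mu_{i+1}}{\mu_i}\ \ge\ \Big(\frac{\mu_n}{\mu_{n_0}}\Big)^{1/(n-n_0)}\ \ge\ 2^{-\rho}-o(1).$$

So the mean success probability on $[n_0,n)$ is at least $2^{-\rho}-o(1)$. By unpredictability, the means on $[0,n_0)$ and $[0,n)$ tend to $1/2$. Since $n-n_0\sim\varepsilon n$, so does the mean on $[n_0,n)$. This contradicts $\rho<1$. ∎

## 5 Unpredictable sequences with short descriptions

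We now construct sequences to which Theorem 3 applies.

**Theorem 4.** Suppose that a $\delta$-hard function exists. For every $0<s\le1$, there is a $\delta s$-unpredictable sequence $X$ with $\dim(X)=\mathcal K^{\rm str}_{\rm poly}(X)=s$.

The block of $X$ that ends at position $j^3$ will be generated from a key $k_j$ of about $sj^3$ bits. With a little advice, each key yields the previous one, so a single key describes a whole prefix. Predicting the next block will require inverting the one-way function on a full-length key.

Reading a one-way chain backwards is the idea behind the Blum–Micali generator [2] and key regression [5]. Here the keys must grow, and all auxiliary data for a prefix of length $n$ must fit in $o(n)$ bits.

Throughout this section, $d_j=\lceil j^{7/4}\rceil$ and $\epsilon_j=j^{-2}$. We drop the subscript when $j$ is fixed.

### 5.1 A generator with a short seed

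The next lemma is a special case of the Nisan–Wigderson construction [18], as analysed by Trevisan [22] and by Raz, Reingold and Vadhan [19]. We prove it with the parameters that we need.

**Lemma 2.** Fix $C$. For all large $j$, all $L\le j^C$ and all $0\le\ell\le j^3$, there is a map $G_\ell:\Sigma^L\times\Sigma^d\to\Sigma^\ell$, uniformly computable in time ${\rm poly}(j)$, with the following properties.

1. From the truth table of any $D:\Sigma^\ell\to\Sigma$, one can compute in time $2^{\ell+d}{\rm poly}(j)$ a list of at most $2^{\ell+d}$ strings that contains every $x$ with
$$\Pr[D(G_\ell(x,U_d))=1]>\Pr[D(U_\ell)=1]+\epsilon .$$
2. If $\ell=0$, or if $Z$ has min-entropy at least $\ell+2d$, then $G_\ell(Z,U_d)$ is within $2\epsilon$ of uniform.

*Proof.* Assume $\ell\ge1$. For every $L$ and $\eta>0$ there is a binary code for $L$-bit messages whose length is a power of two bounded by ${\rm poly}(L/\eta)$, and which can be encoded and list-decoded from agreement $1/2+\eta$ in time ${\rm poly}(L/\eta)$ [21]. Take $\eta=j^{-5}$. View the codeword of $x$ as a function $\bar x:\Sigma^a\to\Sigma$, where $a=O(\log j)$.

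Let $q$ be the least prime above $j^{3/2}$. Then $a\le q$ and $aq=o(d)$. Index $aq$ of the seed bits by $\{0,\dots,a-1\}\times\mathbb F_q$. Let $S_1,\dots,S_\ell$ be the graphs, on $\{0,\dots,a-1\}$, of distinct affine functions over $\mathbb F_q$. Two of these sets share at most one point, and each meets at most $aq$ others. Define bit $i$ of $G_\ell(x,e)$ to be $\bar x(e|_{S_i})$.

Suppose that $x$ satisfies the inequality in part 1. Apply the hybrid argument and fix the seed outside the relevant set $S_i$. This gives bits $c_i,\dots,c_\ell$ such that
$$v\mapsto D\big(g_1(v),\dots,g_{i-1}(v),c_i,\dots,c_\ell\big)\oplus c_i\oplus1$$
agrees with $\bar x$ on at least a fraction $1/2+\epsilon/\ell\ge1/2+\eta$ of $\Sigma^a$. Here $g_l$ is constant if $S_l\cap S_i$ is empty, and otherwise depends only on the bit at their common point. There are at most $\ell2^{\ell+aq}$ functions of this form. List-decoding all of them proves part 1.

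For part 2, fix any test $D$. The variable $Z$ lies in its list with probability at most $2^{-d}$. So the advantage of $D$ is at most $\epsilon+2^{-d}\le2\epsilon$. ∎

### 5.2 From one key to the previous key

Let $f$ be $\delta$-hard, padded so that its output length depends only on its input length. Put $m=m_j=\lceil sj^3\rceil$, and take $C$ large enough that Lemma 2 applies to both $k\in\Sigma^m$ and $f(k)$.

We extract almost all the entropy of $k$, first from $f(k)$ and then from what remains. This device comes from Håstad, Impagliazzo, Levin and Luby [8]; see also [13, 20].

Let $r(k)=\lfloor\log|f^{-1}(f(k))\cap\Sigma^m|\rfloor$. Let $p'$ be the integer in $[0,m-5d]$ nearest to $r(k)-2d$, and let $p=m-5d-p'$. For $e,e'\in\Sigma^d$, define
$$h_j(k,e,e')=G_p(f(k),e)\cdot G_{p'}(k,e').$$
For uniform $k,e,e'$, write $H=h_j(k,e,e')$ and $H^*=G_p(f(k),e)\cdot U_{p'}$. Note that $H^*$ can be sampled from $f(k)$ and $r(k)$.

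**Lemma 3.** For large $j$, the pair $(f(k),H)$ is within $2\epsilon$ of $(f(k),H^*)$, and $H$ is within $5\epsilon$ of uniform.

*Proof.* The value $f(k)$ determines $r=r(k)$. Given $f(k)$, the key has min-entropy at least $r$. Either $p'=0$ or $p'+2d\le r$, so Lemma 2 gives the first assertion.

The values of $r$ that have probability below $2^{1-d}$ carry total probability at most $(m+1)2^{1-d}\le\epsilon$. Conditioned on any other value, $f(k)$ has min-entropy at least $m-r-d$. Either $p=0$ or $p+2d\le m-r-d$. By Lemma 2, $H^*$ is within $3\epsilon$ of uniform, and the second assertion follows. ∎

### 5.3 Proof of Theorem 4

**Construction.** Put
$$\Delta_j=j^3-(j-1)^3,\qquad a_j=m_j-m_{j-1}-5d_j,\qquad \ell_j=\Delta_j-a_j .$$
Choose $j_0$ so that Lemmas 2 and 3 apply and $0\le a_j\le\Delta_j$ for all $j>j_0$. Begin $X$ with $j_0^3$ zeros, and choose $k_{j_0}\in\Sigma^{m_{j_0}}$ uniformly.

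By Lemma 3, for each $j>j_0$ we can couple a uniform triple $(k,e,e')$ with a uniform string $\omega$ of length $m_j-5d_j$ so that $\Pr[h_j(k,e,e')\ne\omega]\le5\epsilon_j$. At stage $j$, do the following.

1. Draw a fresh uniform string $z_j\in\Sigma^{a_j}$.
2. Draw $(k_j,e_j,e'_j)$ from the coupling, conditioned on $\omega=k_{j-1}z_j$.
3. Draw a fresh uniform seed $v_j\in\Sigma^{d_j}$, and append to $X$ the block $x_j=z_j\cdot G_{\ell_j}(k_j,v_j)$.

By induction, $k_{j-1}z_j$ is uniform, and hence so is $(k_j,e_j,e'_j)$. By the Borel–Cantelli lemma, almost surely
$$h_j(k_j,e_j,e'_j)=k_{j-1}z_j\quad\text{for all large }j. \tag{3}$$
We show that $X$ has each of the required properties almost surely.

**Short descriptions.** By (3), we can recover $X\upharpoonright j^3$ by working backwards from $k_j$. For this we need a fixed finite prefix of $X$ and the tuples $(m_i,r(k_i),e_i,e'_i,v_i)$ for $i\le j$. These take $O(j^{11/4})$ bits in total.

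Let $F$ be this polynomial-time recovery procedure. Let $W_j(k)\subseteq\Sigma^{j^3}$ be the set of strings of length $j^3$ that $F$ produces from the key $k$ and at most $j^{2.8}$ bits of advice. Almost surely,
$$X\upharpoonright j^3\in W_j(k_j)\quad\text{for all large }j. \tag{4}$$
Taking $j=\lceil n^{1/3}\rceil$ gives $K^t(X\upharpoonright n)\le sn+o(n)$ for a fixed polynomial $t$.

**Dimension.** The string $z_{j_0+1}\cdots z_j$ is uniform and has length $sj^3-o(j^3)$. By counting and Borel–Cantelli, its complexity is almost surely at least $sj^3-o(j^3)$. For $j=\lfloor n^{1/3}\rfloor$, it can be read from $X\upharpoonright n$ given the lengths $a_i$, which take $O(j\log j)$ bits. Thus $\dim(X)\ge s$. Since $\dim\le\mathcal K^{\rm str}_{\rm poly}$, both quantities equal $s$.

**Unpredictability.** Fix a predictor $A$ running in time $O(2^{\gamma n})$ with $0<\gamma<\delta s$, and a rational $\eta>0$. For $w\in\Sigma^{(j-1)^3}$, define a randomized test $D_w$ on strings $x\in\Sigma^{\Delta_j}$. It runs $A(w\cdot(x\upharpoonright i))$ with independent coins for each $i<\Delta_j$, and accepts if at least $(1/2+\eta)\Delta_j$ of the runs output $x[i]$.

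On a uniform input, the number of correct runs is binomial with parameter $1/2$. So for large $j$ and every $w$,
$$\Pr[D_w(U_{\Delta_j})=1]\le\epsilon_j. \tag{5}$$

Let $k'\in\Sigma^{m_{j-1}}$ and $z\in\Sigma^{a_j}$. Say that $k'z$ *exposes* a key $k\in\Sigma^{m_j}$ if some $w\in W_{j-1}(k')$ satisfies
$$\Pr[D_w(z\cdot G_{\ell_j}(k,U_{d_j}))=1]>\Pr[D_w(z\cdot U_{\ell_j})=1]+2\epsilon_j .$$

**Claim 1.** For large $j$ and uniform $k,e,e'$, the probability $P_j$ that $h_j(k,e,e')$ exposes $k$ is at most $6\epsilon_j$.

*Proof.* Given $k'z$, we form a list of keys as follows. Fix the coins of the test at random. For every $w\in W_{j-1}(k')$, tabulate the function $y\mapsto D_w(zy)$ and compute its list from Lemma 2. Repeat this $j^3$ times, and let $\Lambda(k'z)$ be the union of all the lists. Since $|W_{j-1}(k')|\le2^{o(j^3)}$ and $\ell_j+d_j=O(j^2)$, the time taken is $2^{\gamma j^3+o(j^3)}$.

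Suppose that $k'z$ exposes $k$ through $w$. The advantage exceeds $2\epsilon_j$ on average over the coins, so it exceeds $\epsilon_j$ for at least a fraction $\epsilon_j$ of them. Hence $k\in\Lambda(k'z)$ with probability at least $1/2$.

It follows that $\Lambda(H)$ contains a preimage of $f(k)$ with probability at least $P_j/2$. By Lemma 3, $\Lambda(H^*)$ contains one with probability at least $P_j/2-2\epsilon_j$.

This gives an inverter. Fix a rational $s'\le s$ with $\gamma<\delta s'$. Given $1^m$ and $f(k)$, try all admissible values of $j$, $m_{j-1}$ and $r(k)$ with $j^3\le m/s'$. There are polynomially many choices. For each, sample $H^*$ and search $\Lambda(H^*)$ for a preimage.

The running time is $2^{(\gamma/s')m+o(m)}$, and $\gamma/s'<\delta$. So the success probability at length $m_j$ is negligible, and in particular is eventually below $\epsilon_j$. Therefore $P_j/2-2\epsilon_j\le\epsilon_j$. ∎

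Put $w_j=X\upharpoonright(j-1)^3$. Let $E_j$ be the event that $w_j\in W_{j-1}(k_{j-1})$ and that $k_{j-1}z_j$ does not expose $k_j$. By (3), (4), Claim 1 and Borel–Cantelli, almost surely $E_j$ holds for all large $j$.

The event $E_j$ is determined before $v_j$ is drawn, and $z_j$ is uniform and independent of $w_j$. Using (5), we get
$$\Pr[E_j\text{ and }D_{w_j}(x_j)=1]\le\Pr[D_{w_j}(z_jU_{\ell_j})=1]+2\epsilon_j\le3\epsilon_j .$$

Call block $j$ *bad* if the mean success probability of $A$ on its positions is at least $1/2+2\eta$. For large $j$, Hoeffding's inequality shows that $D_{w_j}$ accepts a bad block with probability at least $1/2$. So the probability that $E_j$ holds and block $j$ is bad is at most $6\epsilon_j$.

Thus almost surely only finitely many blocks are bad. Since $\Delta_j=o(j^3)$, the limit superior in Definition 2 is at most $1/2+2\eta$. There are only countably many pairs $(A,\eta)$, so $X$ is almost surely $\delta s$-unpredictable. ∎

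## 6 The gap between $\mathcal K^{\rm str}_{\rm poly}$ and $\rho^+_{\rm poly}$

### 6.1 The lower bound

Define
$$c(\delta)=\begin{cases}1/(1-\delta)&\text{if }0<\delta\le1/2,\\ 4\delta&\text{if }1/2\le\delta\le1.\end{cases}$$
Then $c(\delta)>1$ for every $\delta$, and $c(1)=4$.

**Theorem 5.** Suppose that a $\delta$-hard function exists, and let $0<s\le1$. There is a sequence $X$ with $\mathcal K^{\rm str}_{\rm poly}(X)=s$ such that every reduction of $X$ to any oracle in time $2^{o(n)}$ satisfies
$$\limsup_n\frac{u_n}n\ge\min\{1,c(\delta)s\}.$$
In particular, $\rho^+_{\rm poly}(X)>\mathcal K^{\rm str}_{\rm poly}(X)$ if $s<1$.

*Proof.* Take $X$ from Theorem 4. If the bound fails, choose a rational $\rho$ above the upper use rate and below $\min\{1,c(\delta)s\}$. Theorem 3 gives $\delta s\le\rho/4$, which is a contradiction if $\delta\ge1/2$.

If $\delta<1/2$, then $\rho<2s$, so $\rho-s<\rho/2$. The maximum in Theorem 3 is then attained at $\nu=\rho-s$. Hence $\delta s\le(\rho-s)s/\rho$. This says that $\rho\ge s/(1-\delta)$, again a contradiction. ∎

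So if maximally hard functions exist, the rate in Corollary 1 is optimal for every value of $\mathcal K^{\rm str}_{\rm poly}(X)$, whenever $t(n)=2^{o(n)}$. Under the same assumption, the constant $1/4$ in Theorem 3 is optimal: for $s<1/4$, our sequence is $s$-unpredictable and has $\rho^+_{\rm poly}(X)=4s$.

### 6.2 All possible pairs of rates

**Theorem 6.** If a maximally hard function exists, then
$$\big\{(\mathcal K^{\rm str}_{\rm poly}(X),\rho^+_{\rm poly}(X)):X\in\Sigma^\infty\big\}=\big\{(s,\rho):0\le s\le\rho\le\min\{1,4s\}\big\}.$$

*Proof.* Theorem 1 gives one inclusion, and the all-zero sequence gives the pair $(0,0)$. Fix $0<s\le1$ and take $X$ from Section 5.3 with $\delta=1$. We pass continuously from $X$ to an easy sequence.

For $\alpha\in[0,1]$, form $X_\alpha$ by keeping the first $a_j+\lfloor\alpha\ell_j\rfloor$ bits of block $j$ and setting the others to zero. The lengths needed to describe this operation up to position $n$ take $o(n)$ bits. Given them, $X_\alpha\upharpoonright n$ is computable from $X\upharpoonright n$ in polynomial time. Also, $X_\alpha$ retains all the strings $z_j$, so the dimension argument still applies. Hence $\mathcal K^{\rm str}_{\rm poly}(X_\alpha)=s$.

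Suppose that a sequence is computed in polynomial time from finitely many oracles with upper use rates $r_i$. Then its decompression ratio is at most $\sum_ir_i$. To see this, merge the oracles by taking $\lfloor Qr_i\rfloor+1$ bits from each in turn, and let $Q$ grow.

The sequence $X_0$ is computed from a stream of lengths, used at rate $0$, and the stream of the $z_j$, used at rate $s$. So $\rho^+_{\rm poly}(X_0)=s$.

Similarly, $X_{\alpha'}$ is computed from an oracle for $X_\alpha$, a stream of lengths, and a stream of replacement bits used at rate at most $|\alpha-\alpha'|$. Therefore
$$|\rho^+_{\rm poly}(X_\alpha)-\rho^+_{\rm poly}(X_{\alpha'})|\le|\alpha-\alpha'|.$$
Finally, $\rho^+_{\rm poly}(X_1)=\min\{1,4s\}$ by Theorems 1 and 5. The intermediate value theorem supplies all the values in between. ∎

**Corollary 2.** Give all machines access to an additional random oracle $O$, whose queries do not count towards the use. With probability one, the equality in Theorem 6 holds relative to $O$.

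*Proof.* The proofs of Theorems 1 and 3–6 relativize. The oracle provides a random function $f:\Sigma^m\to\Sigma^m$ for every $m$. An algorithm making $Q$ queries inverts $f$ with probability $O((Q+1)2^{-m})$, averaged over $O$. For $Q=O(2^{\delta'm})$ with $\delta'<1$, Markov's inequality and Borel–Cantelli show that, for almost every $O$, its success probability is eventually below $2^{-(1-\delta')m/2}$. There are countably many algorithms, so $f$ is almost surely maximally hard relative to $O$. ∎

## 7 Open Problems

- Do ordinary one-way functions suffice to separate $\rho^+_{\rm poly}$ from $\mathcal K^{\rm str}_{\rm poly}$? Our predictor takes exponential time, so our proof needs exponential hardness.
- For $\delta<1$, does the existence of a $\delta$-hard function force a factor larger than $c(\delta)$?
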